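# Minimax Rates for Multivariate Factorizable Expectile Regression at All Expectile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimation risk of multivariate expectile regression with $n$ samples, $p$ covariates, $m$ responses and $r$ latent factors is determined as a function of the expectile level $\tau$. Write $\tau_*=\min(\tau,1-\tau)$. The bound of Chao, Härdle and Huang on the squared error is of order $r(p+m)/(n\tau_*^2)$. It is shown that the minimax rate in their sub-gaussian model is
$$\min\Big\{m,\ \frac{r(p+m)\sqrt{\log(e/\tau_*)}}{n\tau_*}\Big\}.$$
With a smaller tuning parameter, their algorithm attains the second term up to a factor $\sqrt{\log(e/\tau_*)}$, and attains it exactly under a mild condition on the design. A min–max variant attains it without that condition. The bounds are non-asymptotic and also cover approximately sparse factors.

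**Keywords:** expectile regression, factor analysis, nuclear norm, minimax rate, tail events

## 1 Introduction

Expectiles (Newey and Powell, 1987) are mostly used to describe tail events, such as large portfolio losses or extreme responses in brain imaging. The levels of interest are therefore close to 0 or 1. To know how far into the tail a given sample can reach, one needs an error bound with the correct dependence on the level.

When many responses share a few factors, the nuclear norm penalty estimates their conditional means with squared error of order $r(p+m)/n$ (Yuan et al., 2007; Negahban and Wainwright, 2011). Chao, Härdle and Huang (2018), hereafter CHH, carry this over to expectiles, and Chao et al. (2021) treat quantiles. The main theorem of CHH, their Theorem 2.3, bounds the error of every iterate of a proximal gradient algorithm, with the level entering through $\tau_*^{-2}$. We know of no sharper bound for this model. Gu and Zou (2016) and Man et al. (2024) study sparse expectile regression with one response at a fixed level. For a single distribution, extreme value theory identifies $n\tau_*$ as the effective sample size, under regularity conditions on the tail (Daouia et al., 2018).

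In this paper, we show that the exact price of the level in the model of CHH is $\tau_*^{-1}\sqrt{\log(e/\tau_*)}$. Theorem 2.2 improves their bound for the same algorithm, and Theorem 2.3 gives the sharp bound for a min–max variant. Theorem 3.1 is the matching lower bound. Consistency is thus possible when $n\tau_*/\sqrt{\log(e/\tau_*)}\gg r(p+m)$, whereas the earlier bound needs $n\tau_*^2\gg r(p+m)$. The tuning parameter has to be changed: Theorem 3.2 shows that the earlier choice does incur the factor $\tau_*^{-2}$.

The usual analysis (Negahban et al., 2012) needs a tuning parameter larger than the spectral norm of the gradient. At extreme levels this gradient can be a multiple of the centered adjacency matrix of a sparse random graph. Its norm is then inflated by a few vertices of high degree (Le et al., 2017). We avoid the spectral norm through a multiplier inequality, Theorem D.1, that holds for every design and contains no logarithm of the dimension. For matrix completion, such logarithms have been removed by other means in Shamir and Shalev-Shwartz (2014) and Liu and Weng (2024).

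Section 2 presents the model, the estimators and the upper bounds. Section 3 contains the lower bounds, and Section 4 concludes. All proofs are in the appendices.

## 2 Method

### 2.1 Model

We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|$ for the Frobenius, nuclear and spectral norms, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\dots$ for the singular values. The positive and negative parts of $u$ are $u_+,u_-\ge0$. The letters $C,c$ denote positive absolute constants that may change between lines. For $\tau\in(0,1)$, put
$$\tau_*\stackrel{\rm def}{=}\min(\tau,1-\tau),\qquad \ell\stackrel{\rm def}{=}\log(e/\tau_*),\qquad \rho_\tau(u)\stackrel{\rm def}{=}\tau u_+^2+(1-\tau)u_-^2 .$$

The samples $(X_i,Y_{i1},\dots,Y_{im})$, $i\le n$, are independent, and $\mathbf X\in\mathbb R^{n\times p}$ has rows $X_i^\top$. The conditional $\tau$-expectile of $Y_{ij}$ is $X_i^\top\Gamma_{\cdot j}$ for some $\Gamma\in\mathbb R^{p\times m}$. That is,
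$$\mathsf E[\rho_\tau'(u_{ij})\mid X_i]=0,\qquad u_{ij}\stackrel{\rm def}{=}Y_{ij}-X_i^\top\Gamma_{\cdot j}.\tag{2.1}$$
The number of factors is the rank of $\Gamma$. We use three assumptions.

**(A1)** There are $0<\kappa_1\le\kappa_2$ and an event $\Omega$, determined by $\mathbf X$ and of probability at least $1-a_n$, on which all eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[\kappa_1,\kappa_2]$.

**(A2)** $\mathsf E[\exp(u_{ij}^2/K^2)\mid X_i]\le2$ for all $i,j$.

**(A3)** Given $X_i$, the responses $Y_{i1},\dots,Y_{im}$ are independent.

**Remark 2.1.** The design assumption of CHH gives (A1) with $\kappa_1=c_1\sigma_{\min}(\Sigma)$ and $\kappa_2=c_2\|\Sigma\|$. Fixed designs are also allowed here. Assumption (A2) is their sub-gaussian condition, with $K$ comparable to their $K_u$. We state it conditionally on $X_i$, which is how their Lemma B.1 uses it.

### 2.2 Algorithm

The estimator $\widehat\Gamma$ of CHH minimizes
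$$F(A)\stackrel{\rm def}{=}g(A)+\lambda\|A\|_*,\qquad g(A)\stackrel{\rm def}{=}(mn)^{-1}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top A_{\cdot j}).\tag{2.2}$$
It is computed by the FISTA method of Beck and Teboulle (2009). Take any $L\ge2\max(\tau,1-\tau)\|\mathbf X\|^2/(mn)$, set $W_1=\Gamma_0$ and $\delta_1=1$, and iterate
$$\Gamma_t={\rm SVT}\big(W_t-L^{-1}\nabla g(W_t)\big),\quad \delta_{t+1}=\tfrac{1+\sqrt{1+4\delta_t^2}}2,\quad W_{t+1}=\Gamma_t+\tfrac{\delta_t-1}{\delta_{t+1}}(\Gamma_t-\Gamma_{t-1}).$$
Here SVT replaces each singular value $\sigma$ by $(\sigma-\lambda/L)_+$. The next statement is Theorem 2.2 of CHH, written for a general $L$.

**Theorem 2.1** (Optimization error). *On $\Omega$, for all $t\ge1$,*
$$\|\Gamma_t-\widehat\Gamma\|_{\rm F}^2\le\alpha_t\|\Gamma_0-\widehat\Gamma\|_{\rm F}^2,\qquad\alpha_t\stackrel{\rm def}{=}\frac{2mL}{\tau_*\kappa_1(t+1)^2}.\tag{2.3}$$

A short proof is recalled in Appendix A. For the value of $L$ used by CHH, $\alpha_t=4R_t/(c_1n)$ in their notation.

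### 2.3 Oracle Inequalities

For a sufficiently large absolute constant $c_0\ge1$, define
$$\lambda_\tau\stackrel{\rm def}{=}c_0\,m^{-1}\tau_*^{1/2}\ell^{1/4}K\sqrt{\kappa_2}\sqrt{\frac{p+m}n}.\tag{2.4}$$
This has the order of the tuning parameter of CHH multiplied by $\tau_*^{1/2}\ell^{1/4}$. Put
$$\epsilon_\lambda\stackrel{\rm def}{=}\frac{m\lambda}{\tau_*\kappa_1},\qquad\mathcal E_\lambda\stackrel{\rm def}{=}\min_{1\le q\le p\wedge m}\Big\{q\epsilon_\lambda^2+\epsilon_\lambda\sum_{j>q}\sigma_j(\Gamma)\Big\}.$$
In particular,
$$\epsilon_{\lambda_\tau}^2=c_0^2\,\frac{K^2\kappa_2}{\kappa_1^2}\,\frac{\sqrt\ell\,(p+m)}{n\tau_*}.\tag{2.5}$$

**Theorem 2.2** (Approximately sparse factors). *Assume (A1)–(A3), and let $\lambda\ge\lambda_\tau$ and $x\ge0$.*

*(i) With probability at least $1-2e^{-x}-8^{-(p+m)}-a_n$, for all $t\ge1$,*
$$\|\Gamma_t-\Gamma\|_{\rm F}^2\le C(1+\alpha_t)\Big\{\mathcal E_\lambda+\frac{K^2\ell\,(p\wedge m+x)}{\kappa_1n\tau_*}\Big\}+4\alpha_t\|\Gamma_0-\Gamma\|_{\rm F}^2 .\tag{2.6}$$
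*The same bound holds for $\widehat\Gamma$ with $\alpha_t=0$.*

*(ii) The second term in the braces can be omitted if $x\le(p+m)\log8$ and, on $\Omega$,*
$$\max_i\|X_i\|_2^2\le\frac{\kappa_2\,n\tau_*(p+m)}{\{\log(4nm)+x\}^5}.\tag{2.7}$$

The proof is in Appendix B. To compare with Theorem 2.3 of CHH, take $\lambda=\lambda_\tau$ and $x=(p+m)\log8$. The probability and the optimization term then agree with theirs. The factor $\tau_*^{-1}$ in their constant $\zeta_\tau$ becomes $\tau_*^{-1/2}\ell^{1/4}$, and the additional term carries the factor $\ell/\tau_*$. Since $\tau_*\ell\le1$, the bound (2.6) is never of larger order than theirs. Its statistical part is of strictly smaller order as $\tau_*\to0$.

For rows with $\|X_i\|_2^2\lesssim\kappa_2p$, condition (2.7) only asks that $n\tau_*$ exceed a power of $\log(4nm)+x$.

The additional term in (2.6) accounts for fitting a few isolated tail observations. It disappears if we limit the weight that one such observation has in a comparison of two candidates. Let
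$$\bar\rho(u)\stackrel{\rm def}{=}\rho_\tau(u)-\tau_*u^2,\qquad \omega(z)\stackrel{\rm def}{=}\min(1,2K/|z|),\qquad u^A_{ij}\stackrel{\rm def}{=}Y_{ij}-X_i^\top A_{\cdot j},$$
with $\omega(0)=1$, and define
$$\begin{aligned}\mathcal T(A,B)\stackrel{\rm def}{=}{}&\sum_{i,j}\Big[\tau_*\big\{(u^A_{ij})^2-(u^B_{ij})^2\big\}+\omega(u^A_{ij}-u^B_{ij})\big\{\bar\rho(u^A_{ij})-\bar\rho(u^B_{ij})\big\}\Big]\\&+mn\lambda\big(\|A\|_*-\|B\|_*\big).\end{aligned}\tag{2.8}$$
We have $\mathcal T(A,B)=-\mathcal T(B,A)$ and $\mathcal T(A,B)\le mn\{F(A)-\lambda\|B\|_*\}$. Hence $\Upsilon(A)\stackrel{\rm def}{=}\sup_B\mathcal T(A,B)$ is finite, nonnegative and continuous. Let $\check\Gamma$ be any measurable choice with $\Upsilon(\check\Gamma)\le\inf\Upsilon+K^2$. Estimation through a min–max of pairwise comparisons follows Audibert and Catoni (2011), Baraud et al. (2017) and Lecué and Lerasle (2020).

**Theorem 2.3** (Sharp bound for every design). *Under (A1)–(A3) and $\lambda\ge\lambda_\tau$,*
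$$\|\check\Gamma-\Gamma\|_{\rm F}^2\le C\mathcal E_\lambda$$
*with probability at least $1-2\cdot8^{-(p+m)}-a_n$.*

This is also proved in Appendix B. Taking $q=r$ gives the following corollary.

**Corollary 2.1** (Exactly sparse factors). *Let ${\rm rank}(\Gamma)\le r$ with $1\le r\le p\wedge m$, and let $\lambda=\lambda_\tau$. With the probabilities stated above,*
$$\|\widehat\Gamma-\Gamma\|_{\rm F}^2\le C\frac{K^2\kappa_2}{\kappa_1^2}\frac{\sqrt\ell\,r(p+m)+\ell\,(p\wedge m+x)}{n\tau_*},\qquad\|\check\Gamma-\Gamma\|_{\rm F}^2\le C\frac{K^2\kappa_2}{\kappa_1^2}\frac{\sqrt\ell\,r(p+m)}{n\tau_*}.$$
*The second bound also holds for $\widehat\Gamma$ if $r(p+m)\ge\sqrt\ell\,(p\wedge m+x)$, or under the conditions of Theorem 2.2(ii).*

## 3 Minimax Analysis

In this section, we show that the rate in Corollary 2.1 cannot be improved. For a fixed design $\mathbf X\ne0$, let $\mathcal P(\mathbf X,r)$ be the set of laws satisfying (2.1), (A2) and (A3) with ${\rm rank}(\Gamma)\le r$. Put
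$$B_{\mathbf X}\stackrel{\rm def}{=}p^{-1/2}\min\Big\{\max_i\|X_i\|_1,\ \sqrt{2\log(4nm)}\,\max_i\|X_i\|_2\Big\}.$$

**Theorem 3.1** (Lower bound). *For every $\mathbf X\neq0$, $\tau\in(0,1)$, $1\le r\le p\wedge m$ and every estimator $\widetilde\Gamma$,*
$$\sup_{\mathrm P\in\mathcal P(\mathbf X,r)}\mathrm P\Big(\|\widetilde\Gamma-\Gamma\|_{\rm F}^2\ge cK^2\min\Big\{\frac m{B_{\mathbf X}^2},\ \frac{\sqrt\ell\,r(p+m)}{\tau_*\|\mathbf X\|^2}\Big\}\Big)\ge\frac14 .$$

Let $\mathfrak M(\mathbf X,r)$ be the infimum of all $z$ for which some estimator satisfies $\mathrm P(\|\widetilde\Gamma-\Gamma\|_{\rm F}^2>z)\le1/5$ throughout $\mathcal P(\mathbf X,r)$. Let $\mathcal X$ be the set of designs for which all eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[1/2,2]$. For $n\ge p$, it contains the design $\mathbf X^\circ$ whose rows cycle through $\sqrt p\,\mathbf e_1,\dots,\sqrt p\,\mathbf e_p$. This design has $B_{\mathbf X^\circ}=1$.

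**Corollary 3.1** (Minimax rate). *For all $n\ge p$, $1\le r\le p\wedge m$ and $\tau\in(0,1)$, up to absolute constants,*
$$\sup_{\mathbf X\in\mathcal X}\mathfrak M(\mathbf X,r)\asymp K^2\min\Big\{m,\ \frac{r(p+m)\sqrt{\log(e/\tau_*)}}{n\tau_*}\Big\}.\tag{3.1}$$
*If the second term in the minimum is at most $m/\log(4nm)$, then $\mathfrak M(\mathbf X,r)$ has this order for each $\mathbf X\in\mathcal X$ with $\max_i\|X_i\|_2^2\le4p$.*

**Remark 3.1** (Random designs). The lower bound in (3.1) also holds for i.i.d. rows that are uniform on $\{\pm\sqrt p\,\mathbf e_l:l\le p\}$; see the end of Appendix C.1. These rows are centered with $\Sigma=\mathbf I_p$. By Chernoff's bound, they satisfy (A1) with $\kappa_1=1/2$, $\kappa_2=2$ and $a_n=2pe^{-n/(8p)}$.

The last result concerns tuning parameters of the order used by CHH.

**Theorem 3.2** (Cost of a larger tuning parameter). *Let $n\ge p$, $\mathbf X=\mathbf X^\circ$ and $\lambda\ge Cm^{-1}K\sqrt{(p+m)/n}$. For some law in $\mathcal P(\mathbf X^\circ,1)$, with probability at least $1-8^{-(p+m)}$,*
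$$\|\widehat\Gamma-\Gamma\|_{\rm F}^2\ge cK^2\min\Big\{m,\ \frac{p+m}{n\tau_*^2}\Big\}.$$

The proofs for this section are in Appendix C.

## 4 Conclusions

We have found the minimax rate of factorizable expectile regression with sub-gaussian errors, jointly in the sample size, the dimensions, the number of factors and the level. The effective sample size is $n\tau_*/\sqrt{\log(e/\tau_*)}$, and the tuning parameter should shrink as the level moves into the tail.

Two questions remain open. We have no efficient algorithm for $\check\Gamma$. We also do not know whether the term $\ell\,(p\wedge m)$ is needed for the convex estimator when (2.7) fails; it costs at most a factor $\sqrt\ell$. The absolute constants have not been optimized.

# APPENDIX

Replacing $(Y,\Gamma,\tau)$ by $(-Y,-\Gamma,1-\tau)$ if necessary, we assume throughout that $\tau=\tau_*\le1/2$. With $\beta=1-2\tau\in[0,1)$, we then have $\rho_\tau(u)=\tau u^2+\beta u_-^2$.

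## APPENDIX A: Proof for Theorem 2.1

The derivative $\rho_\tau'$ is $2(1-\tau)$-Lipschitz, so $\nabla g$ is $L$-Lipschitz. Theorem 4.4 of Beck and Teboulle (2009) gives
$$F(\Gamma_t)-F(\widehat\Gamma)\le2L\|\Gamma_0-\widehat\Gamma\|_{\rm F}^2/(t+1)^2.$$
On $\Omega$, the function $F-m^{-1}\tau\kappa_1\|\cdot\|_{\rm F}^2$ is convex. Hence the left side is at least $m^{-1}\tau\kappa_1\|\Gamma_t-\widehat\Gamma\|_{\rm F}^2$. □

## APPENDIX B: Proofs for Theorems 2.2 and 2.3

We condition on a design in $\Omega$, so that the $u_{ij}$ are independent and $\|\mathbf X\|^2\le n\kappa_2$. Let $\mathcal L_1(\Delta)$ and $\mathcal L_2(\Delta)$ denote $mn\{F(\Gamma+\Delta)-F(\Gamma)\}$ and $\mathcal T(\Gamma+\Delta,\Gamma)$, respectively, with the penalty terms removed. Lemma B.1 below gives, for each of them, a bound of the form
$$\mathcal L(\Delta)\ge\frac\tau2\|\mathbf X\Delta\|_{\rm F}^2-mn\lambda_\tau\|\Delta\|_*-\mathcal R\quad\text{for all }\Delta\in\mathbb R^{p\times m}.\tag{B.1}$$

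We first apply the decomposability argument of Negahban et al. (2012). Let $\Gamma^{(q)}$ consist of the first $q$ terms of the singular value decomposition of $\Gamma$. Project $\Delta$ on both sides onto the orthogonal complements of these singular vectors, and call the result $\Delta''$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2q$, and $\|\Gamma^{(q)}+\Delta''\|_*=\|\Gamma^{(q)}\|_*+\|\Delta''\|_*$. Therefore
$$\|\Delta\|_*+\|\Gamma\|_*-\|\Gamma+\Delta\|_*\le2\|\Delta'\|_*+2\sum_{j>q}\sigma_j(\Gamma)\le2\sqrt{2q}\,\|\Delta\|_{\rm F}+2\sum_{j>q}\sigma_j(\Gamma).$$
Since $\lambda\ge\lambda_\tau$ and $2\sqrt{2q}\,\epsilon_\lambda z\le z^2/4+8q\epsilon_\lambda^2$, inequality (B.1) implies
$$\frac{\mathcal L(\Delta)+mn\lambda(\|\Gamma+\Delta\|_*-\|\Gamma\|_*)}{n\tau\kappa_1}\ge\frac14\|\Delta\|_{\rm F}^2-\mathcal D,\qquad\mathcal D\stackrel{\rm def}{=}8\mathcal E_\lambda+\frac{\mathcal R}{n\tau\kappa_1}.\tag{B.2}$$

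For $\mathcal L=\mathcal L_1$ and $\Delta=\widehat\Gamma-\Gamma$, the left side is at most 0. So $\|\widehat\Gamma-\Gamma\|_{\rm F}^2\le4\mathcal D$. By (2.3) and the triangle inequality,
$$\|\Gamma_t-\Gamma\|_{\rm F}^2\le(2+4\alpha_t)\|\widehat\Gamma-\Gamma\|_{\rm F}^2+4\alpha_t\|\Gamma_0-\Gamma\|_{\rm F}^2 .$$
Parts (a) and (c) of Lemma B.1 now give Theorem 2.2.

For $\mathcal L=\mathcal L_2$, inequality (B.2) and the antisymmetry of $\mathcal T$ give $\Upsilon(\Gamma)\le n\tau\kappa_1\mathcal D$. Hence
$$n\tau\kappa_1\Big(\frac14\|\check\Gamma-\Gamma\|_{\rm F}^2-\mathcal D\Big)\le\mathcal T(\check\Gamma,\Gamma)\le\Upsilon(\check\Gamma)\le n\tau\kappa_1\mathcal D+K^2 .$$
By Lemma B.1(b) and (2.5), $(\mathcal R+K^2)/(n\tau\kappa_1)\le C\epsilon_\lambda^2\le C\mathcal E_\lambda$. This proves Theorem 2.3. □

**Lemma B.1.** *Inequality (B.1) holds in each of the following cases.*

*(a) For $\mathcal L_1$ with $\mathcal R=CK^2\ell\,(p\wedge m+x)$, with probability at least $1-2e^{-x}-8^{-(p+m)}$.*

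*(b) For $\mathcal L_2$ with $\mathcal R=CK^2\sqrt\ell\,(p+m)$, with probability at least $1-2\cdot8^{-(p+m)}$.*

*(c) For $\mathcal L_1$ with $\mathcal R=0$, with probability at least $1-2e^{-x}$, under the conditions of Theorem 2.2(ii).*

*Proof of Lemma B.1.* We drop the indices $i,j$ and write
$$\theta=X_i^\top\Delta_{\cdot j},\quad w=u_-,\quad b=4K\sqrt\ell,\quad\tilde w=(w-b)_+^2/b,\quad v=6\tau Kb=24\tau K^2\sqrt\ell .$$

*Step 1: moments.* By (A2) and Jensen's inequality, $\mathsf Eu^2\le K^2$. Equation (2.1) then gives
$$\tau\mathsf Eu=\beta\,\mathsf Ew,\qquad\mathsf Ew=\tau\mathsf E|u|\le\tau K.\tag{B.3}$$
Let $Z$ be $w$ or $\tilde w$. On $\{w>b\}$ we have $u^2/K^2>16\ell$ and $Z/b\le u^2/b^2\le u^2/(16K^2)$. On this event, therefore,
$$\max\{Z/b,\ (Z/b)^2e^{Z/b}\}\le e^{2Z/b}\le e^{u^2/K^2}e^{-14\ell}.$$
The last expression has mean at most $2e^{-14\ell}\le\tau K/(4b)$. On $\{w\le b\}$ we have $\tilde w=0$ and $w^2e^{w/b}\le ebw$. Consequently,
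$$\mathsf E\tilde w\le\tau K/4\le\tau b/16,\qquad\mathsf E[Z^2e^{Z/b}]\le3\tau Kb.\tag{B.4}$$
Since $|Z-\mathsf EZ|\le\max(Z,\mathsf EZ)$, Jensen's inequality yields
$$\mathsf E\big[(Z-\mathsf EZ)^2e^{|Z-\mathsf EZ|/b}\big]\le v\le b^2.\tag{B.5}$$

*Step 2: pointwise bounds.* Let
$$T_a(\theta)=\max\{-a,\min(\theta,a)\},\qquad \psi(\theta)=-\min\{(-\theta-b/2)_+,\,b/2\}.$$
Both functions are nondecreasing, 1-Lipschitz and zero at 0. Convexity gives $(u-\theta)_-^2-w^2\ge2w\theta$. Since $\omega(\theta)\theta=T_{2K}(\theta)$, each summand of $\mathcal L_2$ is at least
$$\tau\theta^2-2\tau u\theta+2\beta wT_{2K}(\theta).\tag{B.6}$$
If $\theta\ge-b$, then $2w\theta\ge2wT_b(\theta)$ and $\psi(\theta)\le0$. If $\theta<-b$, then
$$(u-\theta)_-^2-w^2\ge-w^2\ge-2wb-(w-b)_+^2=2wT_b(\theta)+2\tilde w\psi(\theta).$$
So each summand of $\mathcal L_1$ is at least
$$\tau\theta^2-2\tau u\theta+2\beta wT_b(\theta)+2\beta\tilde w\psi(\theta).\tag{B.7}$$

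*Step 3: the means.* We use $(z-a)_+\le z^2/(4a)$. For $a\ge2K$, (B.3) gives
$$-2\tau\theta\,\mathsf Eu+2\beta T_a(\theta)\,\mathsf Ew=-2\beta\{\theta-T_a(\theta)\}\mathsf Ew\ge-\tau\theta^2/4 .$$
Also $|\psi(\theta)|\le\theta^2/(2b)$, so (B.4) gives $2\beta\psi(\theta)\,\mathsf E\tilde w\ge-\tau\theta^2/16$.

*Step 4: the fluctuations.* By Lemma D.1, with probability at least $1-8^{-(p+m)}$, for all $\Delta$,
$$2\tau\sum(u-\mathsf Eu)\theta\le C\tau K\sqrt{n\kappa_2(p+m)}\,\|\Delta\|_* .$$
Let $(Z,\phi,a)$ be one of $(w,T_{2K},2K)$, $(w,T_b,b)$ and $(\tilde w,\psi,b/2)$. In each case $a\ge2K$. By (B.5), Theorem D.1 applies to $\xi=\mathsf EZ-Z$, with $4000b$ in place of $b$. With probability at least $1-e^{-x}$, for all $\Delta$,
$$\sum(\mathsf EZ-Z)\phi(\theta)\le182\sqrt{vn\kappa_2(p+m)}\,\|\Delta\|_*+\frac\tau{40}\|\mathbf X\Delta\|_{\rm F}^2+Cab\,(p\wedge m+x).$$
Insert these bounds and those of Step 3 into (B.6) and (B.7). The coefficient of $\|\mathbf X\Delta\|_{\rm F}^2$ is at least $\tau(1-\frac14-\frac1{16}-\frac4{40})\ge\tau/2$. The coefficients of $\|\Delta\|_*$ add up to at most $mn\lambda_\tau$ if $c_0$ is large.

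For (B.7) we have $ab\le16K^2\ell$, which proves (a). For (B.6) we have $ab=8K^2\sqrt\ell$, and the choice $x=(p+m)\log8$ proves (b).

*Step 5: part (c).* We use the edge universality corollary of Brailovskaya and van Handel (2024, Section 2.2.1). Let $S$ be a sum of independent centered self-adjoint $d\times d$ matrices of norm at most $R$. Let $G$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathsf ES^2\|$ and $\sigma_*^2=\sup\mathsf E|\langle y,Sz\rangle|^2$, the supremum being over unit vectors $y,z$. Then, for $s\ge0$,
$$\mathrm P\big\{\|S\|>\mathsf E\|G\|+C(\sigma_*s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs)\big\}\le de^{-s}.\tag{B.8}$$

The scores $\xi=\rho_\tau'(u)/2$ are centered, with $|\xi|\le|u|$ and $\mathsf E\xi^2\le\tau^2K^2+\mathsf Ew^2\le v$. Let $H=\log(4nm)+x$ and $\xi'=\xi\mathbf 1\{|u|\le K\sqrt H\}$, and collect these variables in matrices $\Xi$ and $\Xi'$. Then $\mathrm P(\Xi\ne\Xi')\le2nme^{-H}\le e^{-x}$. By Cauchy–Schwarz, $|\mathsf E\xi'|^2\le2ve^{-H}$, so $\|\mathsf E\Xi'\|\le\sqrt v$.

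Apply (B.8) to the self-adjoint dilation of $\mathbf X^\top(\Xi'-\mathsf E\Xi')$, with $d=p+m$ and $s=\log(p+m)+x$. As $p\le n$ on $\Omega$, we have $s\le\min\{H,4(p+m)\}$. Put $\bar\sigma=\sqrt{vn\kappa_2(p+m)}$. Then $\sigma\le\bar\sigma$ and $\sigma_*\le\sqrt{vn\kappa_2}$, and Lemma D.1 gives $\mathsf E\|G\|\le C\bar\sigma$. By (2.7), we can take
$$R=2K\sqrt H\max_i\|X_i\|_2\le\bar\sigma/H^2.$$
Hence $2\|\mathbf X^\top\Xi\|\le C\bar\sigma\le mn\lambda_\tau$ with probability at least $1-2e^{-x}$. The claim follows from $\mathcal L_1(\Delta)\ge\tau\|\mathbf X\Delta\|_{\rm F}^2-2\sum\xi\theta$. □

## APPENDIX C: Proofs for Section 3

### C.1 Proof for Theorem 3.1

*The errors.* Let $y_1=K/4$ and $y_2=K\sqrt\ell/4$. For $|\theta|\le K/8$, let $P_\theta$ put mass $\pi_\theta$ at $-y_2$ and mass $1-\pi_\theta$ at $y_1$, where
$$\frac{\pi_\theta}{1-\pi_\theta}=\frac{\tau(y_1-\theta)}{(1-\tau)(y_2+\theta)}\le\frac{6\tau}{\sqrt\ell}.\tag{C.1}$$
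The equality says that $\theta$ is the $\tau$-expectile of $P_\theta$. The error $u=Y-\theta$ satisfies $|u|\le3K/8$ at $Y=y_1$ and $|u|\le3K\sqrt\ell/8$ at $Y=-y_2$. Hence $\mathsf Ee^{7u^2/K^2}\le e+6\tau e^\ell=7e\le2^7$, and Jensen's inequality gives (A2).

The logarithm of the odds in (C.1) is $(16/K)$-Lipschitz in $\theta$. As a function of the log-odds, the Bernoulli log-partition function has second derivative $\pi(1-\pi)\le6\tau/\sqrt\ell$ in this range. By Taylor's formula,
$$\mathrm{KL}(P_\theta,P_{\theta'})\le\frac{768\,\tau}{K^2\sqrt\ell}(\theta-\theta')^2.\tag{C.2}$$

*The matrices.* We repeat a block of signs, as in Koltchinskii et al. (2011). Put $d=r(p\vee m)$ and $k=\lfloor(p\wedge m)/r\rfloor$, so that $pm/2\le kd\le pm$. If $p\ge m$, place $k$ copies of $S\in\{\pm1\}^{p\times r}$ side by side. If $p<m$, stack $k$ copies of $S\in\{\pm1\}^{r\times m}$. Pad with zeros to obtain $\bar S\in\mathbb R^{p\times m}$.

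For $\varepsilon\in\{\pm1\}^p$ and $\delta>0$, set $\Gamma_S=\delta p^{-1/2}{\rm diag}(\varepsilon)\bar S$. This matrix has rank at most $r$. Call $S$ *admissible* if all entries of $\mathbf X\Gamma_S$ are at most $\delta B_{\mathbf X}$ in absolute value.

If $B_{\mathbf X}$ is given by the first term in its definition, every $S$ is admissible. Otherwise, draw $\varepsilon$ uniformly. By Hoeffding's inequality and a union bound over the $nm$ entries, each $S$ is admissible with probability at least $1/2$. In both cases we can fix $\varepsilon$ so that at least half of all $S$ are admissible.

A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ sign matrices. Greedy selection thus gives $M\ge e^{d/8}/2$ admissible matrices at mutual Hamming distance at least $d/4$. Any two of them satisfy
$$\delta^2m/2\le\|\Gamma_S-\Gamma_{S'}\|_{\rm F}^2\le4\delta^2m.\tag{C.3}$$

*Testing.* Choose
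$$\delta^2=c\,K^2\min\Big\{\frac1{B_{\mathbf X}^2},\ \frac{\sqrt\ell\,d}{\tau m\|\mathbf X\|^2}\Big\}$$
with $c\le1/64$, so that $\delta B_{\mathbf X}\le K/8$. Under hypothesis $S$, draw the $Y_{ij}$ independently from $P_{(\mathbf X\Gamma_S)_{ij}}$. By (C.2) and (C.3), all pairwise divergences are at most $d/64$ if $c$ is small.

If $d\ge32$, then $\log M\ge d/10$. By Fano's inequality, the maximal error probability of any test is at least $1-(d/64+\log2)/(d/10)\ge1/2$.

If $d<32$, use only an admissible pair $S,-S$, which also satisfies (C.3). Its divergence is at most $1/2$, so Pinsker's inequality gives an error probability of at least $1/4$.

By (C.3), an estimate with squared error below $\delta^2m/8$ identifies $S$. Since $d\ge r(p+m)/2$, the theorem follows.

For the random design in Remark 3.1, all entries of $\mathbf X\Gamma_S$ are bounded by $\delta$, and $\mathsf E\|\mathbf X\Delta\|_{\rm F}^2=n\|\Delta\|_{\rm F}^2$. The same proof therefore applies with $1$ and $n$ in place of $B_{\mathbf X}$ and $\|\mathbf X\|^2$. □

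### C.2 Proof for Corollary 3.1

The lower bound in (3.1) is Theorem 3.1 for $\mathbf X^\circ$. The one for individual designs follows from $B_{\mathbf X}^2\le8\log(4nm)$.

For the upper bound, $\check\Gamma$ attains the second term of the minimum by Corollary 2.1, with failure probability at most $1/32$. The unpenalized least squares estimator has squared error at most $2n^{-1}\sum u_{ij}^2$, whose mean is at most $2K^2m$. By Markov's inequality, it attains the first term. □

### C.3 Proof for Theorem 3.2

Let $\delta=\min\{K/8,\sqrt m\lambda/(40\tau)\}$. Let every entry of $\Gamma$ equal $\delta/\sqrt p$, and draw the $Y_{ij}$ independently from $P_\delta$. Since $Y_{ij}$ and $Y_{ij}-\delta$ have the same sign, (2.1) and (C.1) give
$$0\le\mathsf E\rho_\tau'(Y_{ij})=2\delta\{\tau(1-\pi_\delta)+(1-\tau)\pi_\delta\}\le14\tau\delta .$$
For $\Psi=(\rho_\tau'(Y_{ij}))$, it follows that $\|\mathbf X^\top\mathsf E\Psi\|\le20\tau\delta n\sqrt m\le mn\lambda/2$.

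The entries of $\Psi$ have sub-gaussian norm at most $CK$. So Lemma D.1 gives $\|\mathbf X^\top(\Psi-\mathsf E\Psi)\|\le mn\lambda/2$ with probability at least $1-8^{-(p+m)}$. On this event $\|\nabla g(0)\|\le\lambda$, and hence $\widehat\Gamma=0$. The squared error is then $m\delta^2$. □

## APPENDIX D: Auxiliary Results

In this appendix, $\mathbf X$ is any fixed nonzero $n\times p$ matrix. The first lemma is standard (Negahban and Wainwright, 2011).

**Lemma D.1.** *If $\Xi\in\mathbb R^{n\times m}$ has independent centered entries with sub-gaussian norm at most $s$, then $\mathrm P\{\|\mathbf X^\top\Xi\|>Cs\|\mathbf X\|\sqrt{p+m+x}\}\le e^{-x}$ for all $x\ge0$.*

*Proof of Lemma D.1.* For unit vectors $y,z$, the variable $y^\top\mathbf X^\top\Xi z$ has sub-gaussian norm at most $Cs\|\mathbf X\|$ (Vershynin, 2012, Proposition 5.10). The spectral norm is at most twice the maximum of these variables over $1/4$-nets of the two spheres. A union bound over the at most $9^{p+m}$ pairs finishes the proof. □

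**Theorem D.1** (Multiplier inequality). *Let $\xi_{ij}$ be independent and centered, with $\mathsf E[\xi_{ij}^2e^{|\xi_{ij}|/b}]\le v$ and $0<v\le b^2$. Let $\phi:\mathbb R\to[-a,a]$ be nondecreasing and 1-Lipschitz, with $\phi(0)=0$. With probability at least $1-e^{-x}$, for all $\Delta\in\mathbb R^{p\times m}$,*
$$\sum_{i,j}\xi_{ij}\phi(X_i^\top\Delta_{\cdot j})\le182\|\mathbf X\|\sqrt{v(p+m)}\,\|\Delta\|_*+\frac{33v}{ab}\|\mathbf X\Delta\|_{\rm F}^2+ab\{178(p\wedge m)+8x\}.$$

The proof has two parts. Lemma D.2 changes the law of a noise matrix, at a small cost in entropy, so that its product with $\mathbf X^\top$ always has a small spectral norm. It uses the upper barrier of Batson et al. (2012), in the higher-rank form of de Carli Silva et al. (2016). Srivastava and Vershynin (2013) applied this barrier to random vectors.

Lemma D.3 then replaces one nonlinear term at a time by a linear term under the new law. It draws on the contraction argument of Ledoux and Talagrand (1991), the quadratic offset of Liang et al. (2015), and the coordinatewise use of relative entropy in Marton (1996).

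**Lemma D.2.** *Let $\eta_{ij}$ be independent and symmetric, with $\mathsf E\eta_{ij}^2\le v$. There are an enumeration $k=1,\dots,nm$ of the pairs $(i,j)$ and measurable functions $f_k(y_1,\dots,y_k)\in[0,4]$ with the following properties. First, $\mathsf Ef_k(y_1,\dots,y_{k-1},\eta_k)=1$ for all $y_1,\dots,y_{k-1}$. Second, let $\nu$ have density $\prod_kf_k$ with respect to the law of $(\eta_k)$. Then $\nu$-almost every $y\in\mathbb R^{n\times m}$ satisfies*
$$\prod_kf_k\le2^{p\wedge m},\qquad\|\mathbf X^\top y\|^2\le32\,v\|\mathbf X\|^2(p+m).$$

*Proof of Lemma D.2.* By scaling, assume $v=\|\mathbf X\|=1$.

*Step 1: one quadratic form.* Let $Q$ be a positive semidefinite quadratic form in $d$ of the variables, whose diagonal coefficients satisfy $\sum_kq_k\le1/4$. We construct conditional densities $f_k\le4$ under which $Q<1$ and $\prod_{k\le d}f_k\le2$ almost surely. Put
$$h_k=1-Q(y_1,\dots,y_k,0,\dots,0)-2\sum_{l>k}q_l ,$$
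so that $h_0\ge1/2$ and $h_k\le1$. If $h_{k-1}\le0$, set $f_k=1$. Otherwise,
$$h_k/h_{k-1}=1+s(2-y_k^2)-s'y_k,$$
where $s=q_k/h_{k-1}\ge0$ and $s'$ depend only on $y_1,\dots,y_{k-1}$. Let $\varphi(y_k)=\min\{(h_k/h_{k-1})_+,4\}$. Then
$$\tfrac12\{\varphi(y)+\varphi(-y)\}\ge\min\big[\{1+s(2-y^2)\}_+,\,2\big].$$
Indeed, the left side is at least 2 if one of the two values equals 4. Otherwise, the convexity of the positive part applies.

If $s\le1/2$, the right side is at least $1+s(2-y^2)$. If $s>1/2$, it is at least $2-y^2$. In both cases, symmetry and $\mathsf E\eta_k^2\le1$ give $\mathsf E\varphi(\eta_k)\ge1$.

Set $f_k=\varphi/\mathsf E\varphi(\eta_k)\le\varphi$. Under the new law, $f_k>0$ almost surely, so by induction every $h_k$ is positive. Hence $Q<1$ and $\prod_kf_k\le h_d/h_0\le2$.

*Step 2: the barrier.* For $p\times p$ matrices $0\preceq A\prec z\mathbf I$, let $\Phi(A,z)={\rm tr}\,(z\mathbf I-A)^{-1}$. For $\delta>0$, put
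$$R=\{(z+\delta)\mathbf I-A\}^{-1},\qquad M=R+\frac{R^2}{\delta\,{\rm tr}R^2}.$$
Then ${\rm tr}M\le\Phi(A,z)+1/\delta$. We claim that $E\succeq0$ and ${\rm tr}(ME)<1$ imply
$$A+E\prec(z+\delta)\mathbf I,\qquad\Phi(A+E,z+\delta)\le\Phi(A,z).\tag{D.1}$$
To see this, let $N=R^{1/2}ER^{1/2}$. Its trace is less than 1, which gives the first assertion. Moreover, $(\mathbf I-N)^{-1}\preceq\mathbf I+N/(1-{\rm tr}N)$. Therefore
$$\Phi(A+E,z+\delta)\le{\rm tr}R+\frac{{\rm tr}(R^2E)}{1-{\rm tr}(RE)}\le{\rm tr}R+\delta\,{\rm tr}R^2\le\Phi(A,z).$$
The last step uses $(t+\delta)^{-1}+\delta(t+\delta)^{-2}\le t^{-1}$ for $t>0$.

*Step 3: all columns.* Divide the $m$ columns into $p\wedge m$ blocks of at most $m_0=\lceil m/(p\wedge m)\rceil$ columns each. Enumerate the entries block by block. Take $\delta=8m_0$, and start from $A=0$ and $z=\delta p$, so that $\Phi(A,z)=1/\delta$.

Suppose that $\Phi(A,z)\le1/\delta$ before a block $J$. Put
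$$E=\sum_{j\in J}\mathbf X^\top y_{\cdot j}y_{\cdot j}^\top\mathbf X,\qquad Q={\rm tr}(ME).$$
Given the earlier blocks, $Q$ is a positive semidefinite form in the entries of this block. Its diagonal coefficients sum to at most $m_0\,{\rm tr}(\mathbf XM\mathbf X^\top)\le2m_0/\delta=1/4$.

Use the densities of Step 1 on this block, and then replace $(A,z)$ by $(A+E,z+\delta)$. By (D.1), the induction hypothesis persists $\nu$-almost surely. On the exceptional histories, set all later $f_k$ equal to 1.

Each block contributes a factor of at most 2 to the density. After the last block,
$$\|\mathbf X^\top y\|^2=\|A\|\le8m_0(p+p\wedge m)\le16(p\vee m+m)\le32(p+m).\qquad□$$

For the rest of the appendix, put $\mu=1/(8ab)$ and $\gamma=33v/(ab)$. A variable $\xi$ as in Theorem D.1 satisfies $1\le\mathsf Ee^{|\xi|/b}\le e+v/b^2\le4$. Define its *companion* $\eta$ by tilting the law of $\xi$ with a density proportional to $e^{|y|/b}$, and then multiplying by an independent random sign. Thus $\eta$ is symmetric, $\mathsf E\eta^2\le v$, and
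$$\mathsf Eh(\eta)\ge\tfrac18\mathsf E[h(\xi)e^{|\xi|/b}]\quad\text{for every measurable }h\ge0.\tag{D.2}$$

**Lemma D.3.** *Let $\xi$ and $\phi$ be as in Theorem D.1, and let $\eta$ be the companion of $\xi$. For a finite family of real pairs $(A_\iota,t_\iota)$, put*
$$S(y)=\max_\iota\{A_\iota+y\phi(t_\iota)-\gamma t_\iota^2\},\qquad\bar S(y)=\max_\iota\{A_\iota+32yt_\iota\}.$$
*If $0\le f\le4$ and $\mathsf Ef(\eta)=1$, then*
$$\mu^{-1}\log\mathsf Ee^{\mu S(\xi)}\le\mathsf E[f(\eta)\bar S(\eta)]+256\,ab\,\mathsf E[f(\eta)\log f(\eta)].$$

*Proof of Lemma D.3.* Let the index $0$ attain $S(0)$, and put $d_\iota=A_\iota-\gamma t_\iota^2-S(0)\le0$. Then
$$D(y)\stackrel{\rm def}{=}S(y)-S(0)-y\phi(t_0)=\max_\iota\big[d_\iota+y\{\phi(t_\iota)-\phi(t_0)\}\big]\in[0,2a|y|].$$
Write $J=\mathsf E[D(\xi)e^{|\xi|/(2b)}]$.

*The left side.* We use Cauchy–Schwarz, the bound $e^z\le1+z+z^2e^{|z|}/2$, and the bound $e^z-1\le ze^z$. Since $|\phi(t_0)|\le\min(|t_0|,a)$ and $2\mu D(y)\le|y|/(2b)$, they give
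$$\begin{aligned}\mu^{-1}\log\mathsf Ee^{\mu S(\xi)}&\le S(0)+\frac1{2\mu}\log\mathsf Ee^{2\mu\xi\phi(t_0)}+\frac1{2\mu}\log\mathsf Ee^{2\mu D(\xi)}\\&\le S(0)+\mu vt_0^2+J.\end{aligned}\tag{D.3}$$

*The right side.* Suppose that $D(y)>0$ and that $\iota$ attains it. Then $y\{\phi(t_\iota)-\phi(t_0)\}=D(y)-d_\iota>0$. Since $\phi$ is nondecreasing and 1-Lipschitz, we get $y(t_\iota-t_0)\ge D(y)-d_\iota$. Together with $A_\iota\ge S(0)+d_\iota$ and $d_\iota\le0$, this yields
$$\bar S(y)\ge S(0)+32yt_0+32D(y).$$
The index 0 gives $\bar S(y)\ge S(0)+32yt_0+\gamma t_0^2$, so the display also holds when $D(y)=0$. Averaging the two bounds,
$$\bar S(y)\ge S(0)+32yt_0+\tfrac\gamma2t_0^2+16D(y).\tag{D.4}$$

Let $\chi^2=\mathsf E\{f(\eta)-1\}^2$. Since $\mathsf E\eta=0$,
$$32\,\big|t_0\,\mathsf E[f(\eta)\eta]\big|\le32|t_0|\chi\sqrt v\le16ab\chi^2+\frac{16v}{ab}t_0^2 .$$
The function $\tilde D(y)=D(y)e^{-|y|/(2b)}$ satisfies $0\le\tilde D\le\min(D,2ab)$. By Cauchy–Schwarz and (D.2),
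$$\mathsf E[f(\eta)D(\eta)]\ge\mathsf E\tilde D(\eta)-\chi\sqrt{2ab\,\mathsf E\tilde D(\eta)}\ge\tfrac12\mathsf E\tilde D(\eta)-ab\chi^2\ge\tfrac1{16}J-ab\chi^2 .$$
Integrate (D.4) against $f$ and use $\gamma/2-16v/(ab)\ge\mu v$. This gives
$$\mathsf E[f(\eta)\bar S(\eta)]\ge S(0)+\mu vt_0^2+J-32ab\chi^2 .$$
Finally, $z\log z-z+1\ge(z-1)^2/8$ on $[0,4]$, so $\chi^2\le8\,\mathsf E[f(\eta)\log f(\eta)]$. Comparing with (D.3) completes the proof. □

*Proof for Theorem D.1.* Apply Lemma D.2 to independent companions of the $\xi_{ij}$, and use its enumeration. Write $\theta_k$ for the $k$th entry of $\mathbf X\Delta$, and put $\Lambda=182\|\mathbf X\|\sqrt{v(p+m)}$. Fix a finite set $\mathcal A\subset\mathbb R^{p\times m}$. For $0\le k\le nm$, define
$$Z_k=\max_{\Delta\in\mathcal A}\Big[32\sum_{l\le k}y_l\theta_l+\sum_{l>k}\{\xi_l\phi(\theta_l)-\gamma\theta_l^2\}-\Lambda\|\Delta\|_*\Big],\qquad V_k(y_1,\dots,y_k)=\mu^{-1}\log\mathsf Ee^{\mu Z_k}.$$
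The functions $V_k$ are finite and Lipschitz.

Fix $y_1,\dots,y_{k-1}$, and let $\nu_k$ have density $f_k$ with respect to the law of $\eta_k$. Apply Lemma D.3 conditionally on $(\xi_l)_{l>k}$, and then integrate these variables out. Since $\nu_k$ does not depend on them,
$$V_{k-1}\le\mu^{-1}\log\mathsf E\exp\Big(\mu\int Z_k\,d\nu_k\Big)+256ab\int\log f_k\,d\nu_k .$$
By Jensen's inequality,
$$\mathsf E\exp\Big\{\mu\int(Z_k-V_k)\,d\nu_k\Big\}\le\int\mathsf Ee^{\mu(Z_k-V_k)}\,d\nu_k=1.$$
Hence $V_{k-1}\le\int(V_k+256ab\log f_k)\,d\nu_k$. Iterating over $k$,
$$V_0\le\int\Big(V_{nm}+256ab\log\prod_kf_k\Big)d\nu .$$
By Lemma D.2, $32\|\mathbf X^\top y\|\le\Lambda$ holds $\nu$-almost surely, so $V_{nm}\le0$. The same lemma bounds the density. Therefore
$$V_0\le256\,ab\,(p\wedge m)\log2\le178\,ab\,(p\wedge m).$$
Markov's inequality now gives
$$\mathrm P\{Z_0>178\,ab\,(p\wedge m)+8abx\}\le e^{-x}.$$
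Let $\mathcal A$ increase to a countable dense subset of $\mathbb R^{p\times m}$. Both sides of the asserted inequality are continuous in $\Delta$, so the theorem follows. □
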